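# No Worst-Case Acceleration Without Quadratic Memory for Rotationally Invariant ℓ1-Norm Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating methods for $\ell_1$-norm principal component analysis (L1-PCA) read the data once per iteration, and extrapolation is added in the hope of saving iterations. We show that, in the worst case, no algorithm with subquadratic memory saves more than a constant factor. Consider rotationally invariant L1-PCA in dimension $d$, with a fixed number $K$ of components and optimal value at most one. The task is to find an $\epsilon$-critical point whose value is at least that of a given starting point minus $\epsilon$. The method without extrapolation does this in $O(\epsilon^{-2})$ passes with nearly linear memory. We prove that, for small $\epsilon$, every randomized algorithm with at most $c_K\epsilon^6d^2$ bits of memory needs $c_K\epsilon^{-2}$ passes, where $c_K>0$ depends only on $K$. This holds even if the samples are stored in random order and computation is unrestricted. With $\tilde O(\epsilon^{-4}d^2)$ bits and unrestricted computation, one pass suffices. The lower bound also holds for rounds of communication among a large constant number of machines, for standard L1-PCA with one component, and for smooth non-convex empirical risk minimization.

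## I. Introduction

Principal component analysis (PCA) is a basic tool for reducing the dimension of data, but a few outliers can ruin its output. A popular remedy is to measure the projected data in the entrywise $\ell_1$-norm [1]. In this work, we study the rotationally invariant formulation of Zheng, Wang, and So [2]:

$$
F^*=\max\left\{F(Q):=\|QQ^TX\|_1:\ Q\in{\rm St}(d,K)\right\}. \tag{1}
$$

The columns of $X\in\mathbb R^{d\times n}$ are the samples, $1\le K<d$, and ${\rm St}(d,K)=\{Q\in\mathbb R^{d\times K}:Q^TQ=I\}$. We also consider the standard formulation

$$
\max\left\{\|Q^TX\|_1:\ Q\in{\rm St}(d,K)\right\}. \tag{2}
$$

Practical algorithms for these problems look for critical points. Kwak [3] gave a fixed-point method for Problem (2), and Wang, Liu, and So [4] gave a proximal alternating method with extrapolation. For Problem (1), the authors of [2] combined proximal alternating linearized minimization (PALM) [5] with a quadratic extrapolation. They proved linear convergence at an instance-dependent rate and observed a clear speed-up in experiments. For the leading component of conventional PCA, a polynomial speed-up is provable: the Lanczos recurrence reaches relative accuracy $\epsilon^2$ in value, and hence a relative gradient of size $O(\epsilon)$, in $O(\epsilon^{-1}\log d)$ passes over the data [6]. It is natural to ask whether extrapolation, or any other device, can do the same for L1-PCA.

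We now review what is known about ruling out acceleration. One line of work restricts how an algorithm sees the problem. Carmon et al. [7] showed that gradient descent is optimal for smooth non-convex functions given by a black box. Lower bounds for matrix–vector products are known for eigenvalue problems, linear systems, and matrix games [8]–[11]. Trade-offs between memory and queries are known for convex problems given by an oracle [12], [13]. In distributed optimization, Arjevani and Shamir [14] proved multi-round bounds under a structural assumption on the iterates, and a one-round bound without it. These multi-round results do not cover an algorithm that may inspect and compress the samples as it likes.

A second line of work restricts only the memory. Quadratic lower bounds are known for parity learning with a constant number of passes [15], [16] and for linear prediction with one pass [17]. Assadi, Chen, and Khanna [18] proved that certain exact graph problems on $n$ vertices need $\Omega(n^2/p^5)$ bits with $p$ passes. To our knowledge, no earlier result of this kind matches the iteration complexity of a first-order method for non-convex optimization.

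### A. Contribution

Our main contribution is to determine the number of passes needed for Problem (1). Let $K$ be fixed, $F^*\le1$, and $\epsilon$ small. For the task in Definition 1, Proposition 1 and Theorem 1 give the following.

| Memory in bits | Worst-case number of passes |
|---|---|
| from $O(dK\log(nd/\epsilon))$ up to $c_K\epsilon^6d^2$ | $\Theta(\epsilon^{-2})$ |
| $\tilde O(\epsilon^{-4}d^2)$ | $1$, with unrestricted computation |

The first row is attained by PALM without extrapolation. The lower bound uses no oracle model and no complexity assumption. Within the memory budget, it applies to every extrapolation scheme, and also to incremental, bit-flipping, quasi-Newton, and sketching methods. It holds for communication rounds as well, in which case each machine has unlimited local memory. Our second contribution is the same lower bound for Problem (2) with $K=1$ and for smooth non-convex empirical risk minimization (Corollary 1).

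Let us also credit the ideas on which the proof builds. A chain that must be traversed one step at a time is the device of [7] and of pointer chasing [19], [18]. Each link of our chain is a variant of continuous learning with errors [20]. The fact that a cosine loss with Gaussian inputs creates a narrow bump was exploited by Shamir [21]. Lemma 4 is in the spirit of the inner-product extractor [22] and of extractor-based memory bounds [23]. The passage from random partitions to random-order streams follows [24]. What is new is the realization of such a chain by L1-PCA data, and the proof that it stays hidden for the optimal number of rounds against messages of quadratic size.

### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We set ${\rm sgn}(0)=1$, and $\tilde O$ hides powers of $\log(nd/\epsilon)$. For $x=(x_1,\dots,x_T)\in(\mathbb R^N)^T$, let $\|x\|_{\rm b}=\max_t\|x_t\|$ and $x_0=x_{T+1}=0$. The uniform probability measure on the unit sphere of $\mathbb R^N$ is $\sigma$. We use the standard bound $\sigma\{a:\langle a,v\rangle\ge\rho\}\le e^{-N\rho^2/2}$ for unit $v$ and $\rho\ge0$. All sets and maps are measurable.

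**Definition 1** ($\epsilon$-solution). Suppose that $F^*\le1$ and that $Q^0\in{\rm St}(d,K)$ is given. A point $Q\in{\rm St}(d,K)$ is *$\epsilon$-critical* if there are a symmetric $E$ with $\|E-QQ^T\|_F\le\epsilon$ and a matrix $P\in[-1,1]^{n\times d}$ such that

$$
\langle P,X^TE\rangle\ge\|X^TE\|_1-\epsilon^2,\qquad \|(I-QQ^T)(XP+P^TX^T)Q\|_F\le\epsilon. \tag{3}
$$

It is an *$\epsilon$-solution* if, in addition, $F(Q)\ge F(Q^0)-\epsilon$.

This definition accepts smoothed signs and signs taken at a nearby extrapolated point, which only strengthens the lower bound. Our upper bounds use $E=QQ^T$ and exact signs. The condition on the value excludes useless critical points, such as subspaces orthogonal to the data.

**Definition 2** (models of computation). In both models, $d,n,K,\epsilon,Q^0$ and a random string are available for free.

(i) A *streaming algorithm with $S$ bits* reads the samples in a uniformly random order, which is the same in every pass. Its state has $S$ bits. Each new state is an arbitrary function of the old state, the time, and the current sample. The output is a function of the last state.

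(ii) In a *protocol with $S$-bit messages*, each sample is given independently to a uniformly random one of $J$ machines, and this allocation is public. In each round, every machine broadcasts $S$ bits, which are an arbitrary function of its samples and the messages of earlier rounds. The output is a function of all messages.

### C. Organization

Section II gives the upper bounds. Section III constructs the hard data. Section IV shows that these data can be decoded only one step per round and proves the main theorem. Section V concludes.

## II. Algorithm Design

The following is the method of [2] with no extrapolation, no proximal term in the sign block, and rounded arithmetic.

> **Algorithm 1: PALM in finite precision.** For $k=0,1,2,\dots$:
> 1. Let $P={\rm sgn}(X^TQ^kQ^{kT})$ and $A=XP+P^TX^T$. In one pass, compute $M$ with $\|M-(5I+A)Q^k\|_F\le\epsilon/9$.
> 2. Compute a thin SVD $M=U\Sigma V^T$ and set $Q^{k+1}=UV^T$.
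> 3. If $\|Q^{k+1}-Q^k\|_F\le\epsilon/9$, return $Q^k$.

**Proposition 1.** *Let $F^*\le1$, $\epsilon\in(0,1)$, and $J$ be fixed. In both models, the following statements hold:*

*(i) Algorithm 1 finds an $\epsilon$-solution in at most $163\epsilon^{-2}$ passes or rounds with $S=O(dK\log(nd/\epsilon))$.*

*(ii) An $\epsilon$-solution can be found in one pass or round with $S=\tilde O(\epsilon^{-4}d^2)$.*

Both parts follow from standard arguments; see Appendix A. Part (ii) solves a compressed problem globally, and we make no claim about its running time.

## III. Instance Design

### A. A Chain of Hidden Keys

Let $\omega$ be a sufficiently large absolute integer constant, and set

$$
\mu=\frac1{26\omega},\quad \kappa=\frac1{1+\omega^2+\mu},\quad R=2\pi\omega^9,\quad \tau=\omega^{-8},\quad C_0=\omega^{17},\quad J=2000\,\omega^{80}.
$$

In particular, we require $\eta:=e^{-3\omega^2/8}\le1/(8J)$. Given integers $T\ge2$ and $s\ge10J$, let $N=1000s$ and $m=\omega^{80}N$.

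Draw *keys* $a_1,\dots,a_T$ independently from $\sigma$, and let $a=(a_1,\dots,a_T)$. For $t\in\{0,\dots,T\}$, a sample of *link* $t$ is a pair $(\xi,c)\in(\mathbb R^N)^T\times\mathbb R$ generated as follows. Block $t$ of $\xi$ is $\omega g$ and block $t+1$ is $g'$, where $g,g'$ are independent standard Gaussian vectors. Blocks outside $\{1,\dots,T\}$ are omitted, and all other blocks are zero. Given $\xi$, the offset $c$ has density

$$
\frac{\chi(c)}{R}\,f_a(\xi,c),\qquad \chi(c)=\Big(1-\frac{|c|}{R}\Big)_+,\qquad f_a(\xi,c)=1-\cos\big(c-\langle\xi,a\rangle\big). \tag{4}
$$

This is a density because $\int\chi(c)e^{ic}\,dc=0$ when $R$ is a multiple of $2\pi$. We denote the resulting law by $\mathbb P_a$. Under the *null law* $\mathbb P_0$, the offset has density $\chi/R$ and is independent of $\xi$. Thus $f_a\in[0,2]$ is the likelihood ratio of one sample. Informally, link $t$ encrypts $a_{t+1}$ with the key $a_t$.

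Let $h_t(x)=\frac{\kappa R}{2}\mathbb E_a|\langle\xi,x\rangle-c|$ for a sample of link $t$, and let $h=\sum_th_t$. Every approximate fixed point of $\nabla h$ reveals all the keys.

**Lemma 1.** *If $\|x-\nabla h(x)\|_{\rm b}\le\kappa\mu/2$, then $\|x_t-a_t\|\le1/\omega$ for all $t$.*

Next, draw $m$ independent samples from each link. Let $B_t$ have the columns $\frac{\kappa R}{2m}\xi$, and let $c_t\in\mathbb R^m$ have the entries $\frac{\kappa R}{2m}c$, where $(\xi,c)$ runs over the samples of link $t$. Put $B=[B_0,\dots,B_T]$ and $\mathbf c=(c_0,\dots,c_T)$. We call $x$ *consistent* if there is $b=(b_0,\dots,b_T)\in[-1,1]^{m(T+1)}$ such that

$$
\|x-Bb\|_{\rm b}\le\tau,\qquad \|B_t^Tx-c_t\|_1-\langle b_t,B_t^Tx-c_t\rangle\le\tau\quad\text{for all }t. \tag{5}
$$

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-2(T+1)e^{-N}$ on which the following statements hold:*

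*(i) For all $t$, all $x$, and all $b$ with entries in $[-1,1]$,*
$$
\|B\|^2\le C_0/m,\quad\|Bb\|_{\rm b}\le C_0,\quad\|B_t^Tx\|_1\le C_0\|x\|_{\rm b},\quad\|c_t\|_1\le C_0 .
$$

*(ii) Every consistent $x$ satisfies $\|x_T-a_T\|\le1/2$.*

The two lemmas are proved in Appendices B and C.

### B. The Data Matrix

Split the $d$ coordinates into $K$ anchor coordinates, $NT$ chain coordinates, and padding. For parameters $W\ge1$ and $\theta\in(0,1)$, let $W_1=1$ and $W_2=\dots=W_K=W$. Define

$$
Y=\begin{bmatrix}{\rm diag}(W_k)&-\frac{\theta^2}{T}e_1\mathbf c^T\\[2pt] 0&\frac{\theta}{\sqrt T}B\\[2pt]0&0\end{bmatrix},\qquad X=\frac{Y}{2KW\sqrt d}. \tag{6}
$$

The first $K$ columns are deterministic, and each other column encodes one sample of the chain.

Let $d'$ be the largest multiple of $2^K$ not exceeding the number of padding coordinates. Choose $K$ mutually orthogonal vectors $v_k^0$ with entries $\pm1$ on $d'$ padding coordinates and zero elsewhere. The $k$-th column of $Q^0$ is $(e_k+v^0_k/\sqrt{d'})/\sqrt2$.

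**Lemma 3.** *For every $K$, there are $W$ and $\theta$ with the following property. Suppose that*

$$
\epsilon\sqrt T\le\theta^2,\qquad \max\{NT,\ K+2^K\}\le\theta^4d. \tag{7}
$$

*Then $n\le d$, and there is a map $Q\mapsto x(Q)$, not depending on the keys or the samples, such that on $\mathcal G$ we have $F^*\le1$ and $x(Q)$ is consistent for every $\epsilon$-solution $Q$.*

The proof is in Appendix D. The heavy anchors occupy $K-1$ components, so the criticality condition for the remaining component reduces to (5).

## IV. Complexity Analysis

By Lemmas 2 and 3, an $\epsilon$-solution reveals $a_T$. This section shows that learning $a_T$ takes $T$ rounds. Throughout, $\lambda=s/J\ge10$.

### A. Extractor Property

The first lemma concerns a single message. Even after on the order of $s^2$ bits about at most $2s$ samples have been revealed, very few pairs of keys have a large likelihood ratio.

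**Lemma 4.** *Fix $t\in\{2,\dots,T\}$ and $a_{t+1}$. Consider a list with a fixed number, at most $s$, of independent samples from each of the links $t-1$ and $t$. Let $\mathcal A$ be a set of such lists with $\mathbb P_0(\mathcal A)>e^{-\lambda s/2}$. Then*

$$
H=\left\{(a_{t-1},a_t):\ \mathbb P_a(\mathcal A)>\tfrac12e^{\lambda}\,\mathbb P_0(\mathcal A)\right\}
$$

*satisfies $(\sigma\times\sigma)(H)<e^{-20s}$.*

We prove it in Appendix E by bounding a moment of order $s$.

### B. One Key per Round

**Lemma 5.** *Let a protocol with $J$ machines run on the samples of Section III-A for at most $T-1$ rounds, with $S\le s^2/(4J^2T)$. Then its output $x$ satisfies*

$$
\Pr\left(\|x_T-a_T\|\le1/2\right)\le10JT^2e^{-s/6}.
$$

The proof is in Appendix F. Each link leaks a little information, and the total over $T$ links can exceed the entropy of a key. Moreover, each machine holds samples of every link and may mix them in one message. We therefore control each key conditionally on all the others. If $a_{t-1}$ and $a_t$ are both hidden in this sense after $r$ rounds, then Lemma 4 keeps $a_t$ hidden after $r+1$ rounds, with no loss in the parameters.

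### C. The Lower Bound and Its Consequences

**Theorem 1.** *There is an absolute constant $J$ such that for every $K\ge1$ there is $c_K>0$ with the following property. Let $0<\epsilon\le c_K$ and $1\le S\le c_K\epsilon^6d^2$. Consider either*

*(i) a randomized streaming algorithm with $S$ bits and at most $c_K\epsilon^{-2}$ passes, or*

*(ii) a randomized protocol with $J$ machines, $S$-bit messages, and at most $c_K\epsilon^{-2}$ rounds.*

*Then there are $X\in\mathbb R^{d\times n}$ with $n\le d$ and $F^*\le1$, and $Q^0\in{\rm St}(d,K)$, on which it returns an $\epsilon$-solution of Problem (1) with probability at most $1/10$.*

*Proof.* One pass can be simulated in $J$ rounds. Give each sample an independent uniform time stamp in $[0,1)$, and let machine $j$ hold the samples with stamps in $[(j-1)/J,j/J)$. The machines take turns running the algorithm on their samples in order of time, and each broadcasts the resulting state. Both the order and the allocation have the required distributions. Hence, it suffices to treat protocols with at most $Jc_K\epsilon^{-2}$ rounds.

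Take $W,\theta$ from Lemma 3, and set

$$
T=\lfloor\theta^4/\epsilon^2\rfloor,\qquad s=\lfloor\theta^4d/(1000T)\rfloor .
$$

The hypothesis on $S$ gives $\epsilon^2d\ge1/(\epsilon\sqrt{c_K})$. If $c_K$ is small enough, then $T\ge2$, $T-1\ge Jc_K\epsilon^{-2}$, $s\ge\epsilon^2d/2000\ge10J$, and (7) holds. Since $T\le\epsilon^{-2}$, a small enough $c_K$ also ensures

$$
S\le\frac{s^2}{4J^2T},\qquad 10JT^2e^{-s/6}\le\frac1{20},\qquad \Pr(\mathcal G)\ge\frac12 .
$$

Run the protocol on the random matrix (6), and apply the map of Lemma 3 to its output $Q$. This is a protocol on the samples of the chain, because the remaining columns and $Q^0$ are deterministic. If $\mathcal G$ holds and $Q$ is an $\epsilon$-solution, then Lemmas 2 and 3 give $\|x(Q)_T-a_T\|\le1/2$. By Lemma 5, this has probability at most $1/20$. The success probability conditional on $\mathcal G$ is therefore at most $1/10$, and some realization of $X$ in $\mathcal G$ has the asserted property. ∎

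For fixed $K$ and $\delta\in(0,1)$, taking $\epsilon$ of order $d^{-\delta/6}$ shows that an algorithm with $d^{2-\delta}$ bits can need $\Omega(d^{\delta/3})$ passes. Thus, the linear convergence in [2] cannot be strengthened to a uniform bound of ${\rm polylog}(nd/\epsilon)$ passes by any such algorithm.

We have not required the samples to be centered. Replacing $X$ by $[X,-X]/2$ centers them and preserves both $F$ and the $\epsilon$-solutions. Hence, the theorem also holds for centered data if opposite samples are kept together in the order or allocation.

The construction applies to two further problems. For Problem (2) with $K=1$ and optimal value at most one, call a unit vector $q$ an $\epsilon$-solution if $\|X^Tq\|_1\ge\|X^Tq^0\|_1-\epsilon$ and there are $q'$ and $p\in[-1,1]^n$ with

$$
\|q'-q\|\le\epsilon,\qquad\langle p,X^Tq'\rangle\ge\|X^Tq'\|_1-\epsilon^2,\qquad\|(I-qq^T)Xp\|\le\epsilon .
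$$

**Corollary 1.** *With an absolute constant in place of $c_K$, the lower bounds of Theorem 1 on passes and rounds hold for the following tasks:*

*(i) finding an $\epsilon$-solution of Problem (2) with $K=1$;*

*(ii) finding $x\in\mathbb R^d$ with $\|\nabla\varphi(x)\|\le\epsilon$, where*
$$
\varphi(x)=\frac\gamma2\|x\|^2+\sum_i\ell(\langle u_i,x\rangle-y_i).
$$
*Here, the pairs $(u_i,y_i)$ are the samples, $\gamma>0$ and the smooth loss $\ell$ are public parts of the instance, $\nabla\varphi$ is $1$-Lipschitz, and $\varphi(0)-\inf\varphi\le1$.*

The proof is in Appendix G. Part (ii) places no condition on the value of the output, and it matches the $O(\epsilon^{-2})$ iterations of gradient descent.

## V. Conclusions

We showed that, for fixed $K$ and small $\epsilon$, PALM finds an $\epsilon$-solution of rotationally invariant L1-PCA in an optimal worst-case number of passes, up to a constant factor, among all algorithms with at most $c_K\epsilon^6d^2$ bits. The exponent of $d$ cannot be increased. Our constants are very poor, and the result does not conflict with the gains from extrapolation observed in [2]. We have not determined how the memory threshold depends on $\epsilon$. Algorithms that access samples in an adaptive order, or reshuffle them before every pass, also lie outside our streaming model.

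## Appendix

### A. Proof of Proposition 1

We first show that $\|qq^TX\|_1\le F^*$ for every unit vector $q$. Let $P'={\rm sgn}(X^Tq)\,{\rm sgn}(q)^T$. Since $XP'$ has rank at most one, its symmetric part has at most one negative eigenvalue. Its largest eigenvalue is at least $\|qq^TX\|_1$. As $K<d$, the same is true of the sum of its $K$ largest eigenvalues, and this sum is at most $F^*$. Consequently,

$$
\|XP+P^TX^T\|\le2\qquad\text{for all }P\in[-1,1]^{n\times d}. \tag{8}
$$

Consider one step from $Q$ to $Q^+=Q+\Delta$ with rounding error at most $\delta\le1$. The polar factor $Q^+$ maximizes $\langle M,\cdot\rangle$ on ${\rm St}(d,K)$, so $\langle M,\Delta\rangle\ge0$. Also, $\langle Q,\Delta\rangle=-\|\Delta\|_F^2/2$. With (8), this gives

$$
F(Q^+)-F(Q)\ge\langle AQ,\Delta\rangle+\tfrac12\langle A\Delta,\Delta\rangle\ge\tfrac32\|\Delta\|_F^2-\delta\|\Delta\|_F\ge\|\Delta\|_F^2-\tfrac12\delta^2. \tag{9}
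$$

Moreover, $M=Q^+D$ with $\|D\|\le8$, and $(I-QQ^T)Q^+=(I-QQ^T)\Delta$. Hence,

$$
\|(I-QQ^T)AQ\|_F\le8\|\Delta\|_F+\delta. \tag{10}
$$

We now prove (i). With $\delta=\epsilon/9$, each non-final step increases $F$ by at least $\epsilon^2/162$, and the returned point is $\epsilon$-critical by (10). The matrix $AQ$ is a sum with one term per sample. Every partial sum has norm at most $2$ by (8), so $O(\log(nd/\epsilon))$ bits per entry suffice. A streaming algorithm stores the running sum and the previous $M$, which determines the current iterate. In a protocol, each machine broadcasts its rounded partial sum.

Next, we prove (ii). By (9) and (10) with $\delta=0$, every $Q$ with $F(Q)\ge F^*-\epsilon^2/64$ is an $\epsilon$-solution. We use the following result [25]: for every $X$ with $d$ rows and $\rho\in(0,1)$, there is a matrix $\tilde X$ of $O(\rho^{-2}d\log(d/\rho))$ rescaled columns of $X$ such that $\|\tilde X^Tv\|_1$ lies within a factor $1\pm\rho$ of $\|X^Tv\|_1$ for all $v$. Since $F(Q)=\sum_i\|X^TQQ^Te_i\|_1$, this compression preserves $F$ within the same factor.

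In a protocol, each machine broadcasts such a compression, with $\rho$ a small multiple of $\epsilon^2$. In a stream, we compress along a binary merge tree and store one compression per level, with $\rho$ a small multiple of $\epsilon^2/\log(2n)$. The stored entries are bounded because $\|X^Te_i\|_1\le1$, so they can be rounded to $O(\log(nd/\epsilon))$ bits with negligible effect on $F$. A global maximizer of the compressed objective is then an $\epsilon$-solution. ∎

### B. Proof of Lemma 1

Let $\Sigma_t$ be the covariance of $\xi$ in link $t$. It equals $\omega^2I$ on block $t$ and $I$ on block $t+1$. By (4),

$$
\nabla h_t(x)=\kappa\,\mathbb E\big[\xi\,\phi(\langle\xi,x\rangle,\langle\xi,a\rangle)\big],\qquad \phi(u,v)=\Psi(u)-\int_{-\infty}^u\chi(c)\cos(c-v)\,dc,
$$

where $\Psi(u)=\int_0^u\chi$. Integration by parts shows that the last integral in the display differs from $\chi(u)\sin(u-v)$ by at most $4/R$. Therefore,

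$$
|\phi(u,v)-\Psi(u)|\le2,\qquad|\phi(u,v)-u+\sin(u-v)|\le(u^2+5)/R. \tag{11}
$$

We first bound $x$. Gaussian integration by parts gives $\mathbb E[\xi\Psi(\langle\xi,x\rangle)]=\mathbb E[\chi(\langle\xi,x\rangle)]\,\Sigma_tx$, and $0\le\chi\le1$. Divide the hypothesis by $\kappa$ and use the first bound in (11). This yields $\mu\|x_t\|\le4\omega+\mu/2$, so $\|x\|_{\rm b}\le105\omega^2$.

It follows that $\langle\xi,x\rangle$ has standard deviation $O(\omega^3)$. By the second bound in (11), replacing $\phi(u,v)$ by $u-\sin(u-v)$ changes each block of $\nabla h(x)/\kappa$ by $O(\omega^7/R)$. This is at most $\mu/2$ for large $\omega$. Furthermore,

$$
\mathbb E[\xi\sin\langle\xi,x-a\rangle]=w_t\Sigma_t(x-a),\qquad w_t=\exp\Big(-\frac{\omega^2\|x_t-a_t\|^2+\|x_{t+1}-a_{t+1}\|^2}{2}\Big).
$$

The hypothesis thus implies $\|\mu x_t+(w_{t-1}+\omega^2w_t)(x_t-a_t)\|\le\mu$. As $\|a_t\|=1$, we obtain

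$$
(\mu+w_{t-1}+\omega^2w_t)\,\|x_t-a_t\|\le2\mu. \tag{12}
$$

In particular, $\|x_t-a_t\|\le2$ for all $t$. Suppose that $\|x_{t-1}-a_{t-1}\|\le1/\omega$, which holds for $t=1$ because $x_0=a_0=0$. Then $w_{t-1}\ge e^{-5/2}>1/13$, and (12) gives $\|x_t-a_t\|\le26\mu=1/\omega$. The result follows by induction. ∎

### C. Proof of Lemma 2

Condition on the keys. A standard Gaussian matrix with at most $2N$ rows and $m$ columns has norm at most $2\sqrt m$, except with probability $e^{-N}$. On this event, $\|B_t\|\le\kappa R\omega/\sqrt m\le2\pi\omega^8/\sqrt m$. We always have $\|c_t\|_1\le\kappa R^2/2\le2\pi^2\omega^{16}$. Each block meets two links and each link meets at most two blocks, so (i) follows for large $\omega$.

Let $\hat h_t(x)=\|B_t^Tx-c_t\|_1$, whose mean is $h_t(x)$. Both functions depend on at most $2N$ coordinates and, on the above event, are $C_0$-Lipschitz. The ball of radius $2C_0$ in these coordinates has a $\tau/(4C_0)$-net of size $e^{O(N\log\omega)}$. At each point of the net, $\hat h_t$ is an average of $m$ independent variables with sub-Gaussian norm $O(\omega^{25})$. By Hoeffding's inequality, it deviates from its mean by more than $\tau/2$ with probability at most $2e^{-\Omega(\omega^{14}N)}$. Hence, except with a further probability $e^{-N}$ per link,

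$$
|\hat h_t(x)-h_t(x)|\le\tau\qquad\text{whenever }\|x\|_{\rm b}\le C_0+2. \tag{13}
$$

Let $\mathcal G$ be the intersection of all these events.

To prove (ii), let $(x,b)$ satisfy (5), so that $\|x\|_{\rm b}\le C_0+1$. Since $0\le\partial_u\phi\le2$, we have $\nabla^2h_t\preceq2\kappa\Sigma_t\preceq2I$. For a unit vector $v$, (5) gives

$$
\hat h_t(x+\sqrt\tau v)\ge\hat h_t(x)-\tau+\sqrt\tau\langle B_tb_t,v\rangle .
$$

Together with (13) and the Hessian bound, this yields $\sqrt\tau\langle B_tb_t-\nabla h_t(x),v\rangle\le4\tau$. Thus $\|B_tb_t-\nabla h_t(x)\|\le4\sqrt\tau$, and

$$
\|x-\nabla h(x)\|_{\rm b}\le\tau+8\sqrt\tau\le\kappa\mu/2
$$

for large $\omega$. Lemma 1 completes the proof. ∎

### D. Proof of Lemma 3

Set $W=12KC_0^2/\tau$. In this proof, constants in $O(\cdot)$ depend only on $K$, and $\theta$ is small in terms of $K$. Errors in vectors and matrices are in the Euclidean and spectral norms unless stated otherwise. By (7), we have $\epsilon\le\theta^2$, $1/\sqrt d\le\theta^2$, and $n=K+m(T+1)=O(\theta^4d)\le d$.

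Let $Y_c$ consist of all but the first $K$ columns of $Y$. Lemma 2(i) gives $\|Y_cb\|=O(\theta)$ for all $b$ with entries in $[-1,1]$. Hence, $\|Y_cP_c\|=O(\theta\sqrt d)$ for every matrix $P_c$ with $d$ columns and entries in $[-1,1]$. For $\Pi=QQ^T$, the vectors $y_k=\Pi e_k-e_k/2$ have norm $1/2$, and

$$
\|\Pi Y\|_1=\sum_{k=1}^KW_k\|y_k\|_1+O(\theta\sqrt d),\qquad\|y_k\|_1\le\sqrt d/2. \tag{14}
$$

This proves $F^*\le1$. At $Q^0$, every $\|y_k\|_1$ equals $\sqrt{d'}/2=(1-O(\theta))\sqrt d/2$.

Now let $Q$ be an $\epsilon$-solution with witnesses $E$ and $P$. Let $p_1^T,\dots,p_K^T$ be the first $K$ rows of $P$, and let $P_c$ contain the other rows. In terms of $Y$, the two tolerances in (3) are $O(\epsilon^2\sqrt d)$ and $O(\epsilon\sqrt d)$. The first inequality in (3) bounds a sum of non-negative entrywise gaps, so it also holds for any subset of rows.

*Step 1: the anchors.* The value condition and (14) give $\|y_k\|_1\ge(1-O(\theta))\sqrt d/2$ for each $k$. By (3) and $\|E-\Pi\|_F\le\epsilon$, a bound of the same form holds for $\langle p_k,y_k\rangle$. Let $v_k={\rm sgn}(y_k)$. Expanding squares gives

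$$
2y_k=v_k/\sqrt d+O(\sqrt\theta)=p_k/\sqrt d+O(\sqrt\theta). \tag{15}
$$

In particular, the leading $K\times K$ block $\Pi_a$ of $\Pi$ is $I/2+O(\sqrt\theta)$. Definition 1 is invariant under rotations of $Q$, so we may replace $Q$ by $\Pi[e_1,\dots,e_K]\Pi_a^{-1/2}$. Its columns then satisfy $q_k=\sqrt2\,\Pi e_k+O(\sqrt\theta)$. By (15),

$$
\|\sqrt{2d}\,q_1-v_1\|_1+\|2\sqrt d\,\Pi e_1-v_1\|_1=O(d\sqrt\theta). \tag{16}
$$

Let $A=YP+P^TY^T=\sum_kW_k(e_kp_k^T+p_ke_k^T)+O(\theta\sqrt d)$. Since $2Q^Ty_k=Q^Te_k=\Pi_a^{1/2}e_k$, (15) also yields

$$
\Lambda:=Q^TAQ/\sqrt d={\rm diag}(W_k)+O(\sqrt\theta). \tag{17}
$$

Write the chain rows of $Q$ as $\theta Z/\sqrt{2T}$ with $Z=[z_1,\dots,z_K]$, and define $x(Q)=z_1$. (If $\Pi_a$ is singular, set $x(Q)=0$.) Let $b=P_cv_1/d$, whose entries lie in $[-1,1]$.

*Step 2: the first condition in (5).* By (3), $\|AQ-\sqrt d\,Q\Lambda\|_F=O(\epsilon\sqrt d)$. The chain rows of $YPQ$ are $\theta BP_cQ/\sqrt T$, and every row of $P^TY^TQ$ has norm $O(1)$. Multiplying the chain rows by $\sqrt{2T}/(\theta\sqrt d)$, we find that every column of

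$$
Z\Lambda-\sqrt{2/d}\,BP_cQ
$$

has $\|\cdot\|_{\rm b}$-norm $O(\sqrt{NT/d}/\theta+\epsilon\sqrt T/\theta)=O(\theta)$. The entries of $\sqrt{2/d}\,P_cQ$ are at most $\sqrt2$ in absolute value. By (16), its first column differs from $b$ by $O(\sqrt\theta)$ in each entry. Hence, (17) and Lemma 2(i) give

$$
\|z_1-Bb\|_{\rm b}=O(\sqrt\theta)\le\tau,\qquad\|z_k\|_{\rm b}\le2C_0/W\quad(k\ge2). \tag{18}
$$

*Step 3: the second condition in (5).* Let $\beta=2T\sqrt d/\theta^2$ and $u=B^Tz_1-\mathbf c$. Then

$$
\beta Y_c^T\Pi=\sum_{k=1}^KB^Tz_k(\sqrt{2d}\,q_k)^T-\mathbf c\,(2\sqrt d\,\Pi e_1)^T .
$$

Restrict all matrices to the rows of link $t$. By (16), (18), and Lemma 2(i), the matrix above is within $\ell_1$-distance $d\,(3KC_0^2/W+O(\sqrt\theta))$ of $uv_1^T$. On the same rows, $\beta Y_c^T(E-\Pi)$ has $\ell_1$-norm at most

$$
\beta\cdot\frac{2C_0\theta}{\sqrt T}\sum_{i=1}^d\|(E-\Pi)e_i\|=O(\theta d).
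$$

By (3), the sum of $|M_{ij}|-(P_c)_{ij}M_{ij}$ over these rows is $O(\beta\epsilon^2\sqrt d)=O(\theta^2d)$ for $M=\beta Y_c^TE$. This sum is $2$-Lipschitz in $M$ for the $\ell_1$-norm. For $M=uv_1^T$, it equals $d(\|u_t\|_1-\langle b_t,u_t\rangle)$, where $u_t=B_t^Tz_1-c_t$. Therefore,

$$
\|u_t\|_1-\langle b_t,u_t\rangle\le6KC_0^2/W+O(\sqrt\theta)\le\tau. \qquad∎
$$

### E. Proof of Lemma 4

Suppose that $(\sigma\times\sigma)(H)\ge e^{-20s}$, and let $\nu$ be the uniform distribution on $H$. Let $L_a$ be the product of $f_a$ over the list, and put $\bar L=\mathbb E_{a\sim\nu}L_a$. The definition of $H$ gives $\mathbb E_0[\bar L\mid\mathcal A]\ge e^\lambda/2$. By Jensen's inequality,

$$
\mathbb E_0\bar L^s\ge\mathbb P_0(\mathcal A)\,(e^\lambda/2)^s. \tag{19}
$$

For an upper bound, draw $a^1,\dots,a^s$ independently from $\nu$, so that $\mathbb E_0\bar L^s=\mathbb E_\nu\mathbb E_0\prod_iL_{a^i}$. For $l\in\{t-1,t\}$, let $V_l^i={\rm span}(a_l^1,\dots,a_l^{i-1})$. Call $i$ *fresh* if, for both values of $l$, the projection of $a_l^i$ onto $V_l^i$ has norm at most $1/2$.

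Fix $a^1,\dots,a^s$ and consider one null sample of link $l$. We have

$$
f_{a^i}=1-\cos\big(c-\omega\langle g,a^i_l\rangle-\langle g',a^i_{l+1}\rangle\big).
$$

Condition on $c$, on $g'$, and on the projection of $g$ onto $V_l^i$. This determines $f_{a^1},\dots,f_{a^{i-1}}$. If $i$ is fresh, the argument of the cosine remains Gaussian with variance at least $3\omega^2/4$. The conditional mean of $f_{a^i}$ is then at most $1+\eta$, and in any case it is at most $2$.

Remove the factors in the order $i=s,\dots,1$, and multiply over the at most $2s$ independent samples. Since $(1+\eta)^{2s}\le e^{\lambda/4}$, we obtain

$$
\mathbb E_0\prod_iL_{a^i}\le\prod_i\zeta_i,\qquad\zeta_i=\begin{cases}e^{\lambda/4},&i\text{ fresh},\\4^s,&\text{otherwise.}\end{cases}
$$

The unit sphere of a subspace of dimension at most $s$ has a $1/2$-net of size at most $5^s$. Hence, the unit vectors whose projection onto this subspace has norm above $1/2$ have $\sigma$-measure at most $5^se^{-N/32}\le e^{-29s}$. Given $a^1,\dots,a^{i-1}$, the index $i$ therefore fails to be fresh with $\nu$-probability at most $2e^{-9s}$. The conditional mean of $\zeta_i$ is at most $e^{\lambda/4}+2\cdot4^se^{-9s}\le2e^{\lambda/4}$.

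It follows that $\mathbb E_0\bar L^s\le(2e^{\lambda/4})^s$. With (19) and $\lambda\ge10$, this gives

$$
\mathbb P_0(\mathcal A)\le(4e^{-3\lambda/4})^s\le e^{-\lambda s/2},
$$

which is a contradiction. ∎

### F. Proof of Lemma 5

The number of samples of a given link on a given machine is binomial with mean $m/J=s/2$. By Chernoff's bound, all these numbers are at most $s$, except with probability $J(T+1)e^{-s/6}$. Fix such an allocation and fix the random string; both are independent of the keys and samples. We may assume that there are exactly $T-1$ rounds.

Let $Z_j$ be the data of machine $j$, and let $\pi_r$ be the transcript of the first $r$ rounds. For a possible transcript $\pi$, let $\mathcal A_j(\pi)$ be the set of data on which machine $j$ would send its messages in $\pi$, given the earlier messages in $\pi$. Then $\pi_r=\pi$ if and only if $Z_j\in\mathcal A_j(\pi)$ for all $j$.

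Let $\mathbb P_a^{t}$ be the law of the data when links $t-1$ and $t$ are drawn from the null law. It does not depend on $a_t$. On the data of a single machine, $\mathbb P_a\le4^s\,\mathbb P_a^t$. Define the event

$$
\Gamma_r(t)=\left\{\mathbb P_a(\mathcal A_j(\pi_r))\le e^\lambda\,\mathbb P^t_a(\mathcal A_j(\pi_r))\ \text{ for all }j\right\}.
$$

It is determined by $(a,\pi_r)$, and $\Gamma_0(t)$ always holds.

*Step 1: on $\Gamma_r(t)$, the key $a_t$ is unpredictable.* Fix a machine $j$. Let $U$ be a subset of the sphere that is determined by $\pi_r$, $Z_j$, and the keys other than $a_t$, and suppose that $\sigma(U)\le e^{-10s}$. We claim that

$$
\Pr\big(\Gamma_r(t),\ a_t\in U\big)\le e^{-7s}. \tag{20}
$$

Given $a$, the machines have independent data. Hence, the joint law of $(a,Z_j,\pi_r)$ is

$$
\sigma^{\otimes T}(da)\ \mathbb P_a(dZ_j)\ \mathbf 1\{Z_j\in\mathcal A_j(\pi)\}\prod_{i\ne j}\mathbb P_a(\mathcal A_i(\pi)).
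$$

On $\Gamma_r(t)$, this is at most $4^se^{J\lambda}=(4e)^s$ times the same expression with $\mathbb P^t_a$ in place of $\mathbb P_a$. The latter is a probability law under which $a_t$ is uniform and independent of $\pi_r$, $Z_j$, and the other keys. Since $(4e)^se^{-10s}\le e^{-7s}$, (20) follows.

*Step 2: one more round.* For $t\ge2$, we claim that

$$
\Pr\big((\Gamma_r(t-1)\cap\Gamma_r(t))\setminus\Gamma_{r+1}(t)\big)\le6Je^{-s}. \tag{21}
$$

Fix $j$ and write $Z_j=(Z',Z'')$, where $Z'$ consists of the samples from links $t-1$ and $t$. Consider the slice

$$
\mathcal A=\{z':(z',Z'')\in\mathcal A_j(\pi_{r+1})\}.
$$

The set $\mathcal A_j(\pi_{r+1})$ depends only on $\pi_r$ and on the next message of machine $j$. Hence, $\mathcal A$ is determined by $(\pi_r,Z_j)$. Call the slice *small* if $\mathbb P_0(\mathcal A)\le e^{-\lambda s/2}$, and *biased* if $\mathbb P_a(\mathcal A)>\frac12e^\lambda\mathbb P_0(\mathcal A)$.

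There are at most $2^{TJS}\le e^{\lambda s/4}$ transcripts. Given $a$ and $Z''$, the union of their small slices has $\mathbb P_a$-measure at most $e^{\lambda s/4}4^se^{-\lambda s/2}\le e^{-s}$. Since $Z'\in\mathcal A$, the actual slice is small with probability at most $e^{-s}$.

If the slice is biased and not small, then $(a_{t-1},a_t)$ lies in the set $H$ of Lemma 4. This set is determined by $(\pi_r,Z_j,a_{t+1})$ and has measure below $e^{-20s}$. Let $U_1$ be the set of first coordinates whose fiber in $H$ has measure above $e^{-10s}$. Markov's inequality gives $\sigma(U_1)\le e^{-10s}$. Let $U_2$ be the fiber over $a_{t-1}$ if $a_{t-1}\notin U_1$, and let it be empty otherwise. For a small slice, take both sets to be empty.

Membership in $H$ implies $a_{t-1}\in U_1$ or $a_t\in U_2$. Applying (20) to the key $a_{t-1}$ with $U_1$, and to the key $a_t$ with $U_2$, we get

$$
\Pr\big(\Gamma_r(t-1)\cap\Gamma_r(t),\ \mathcal A\text{ is biased}\big)\le e^{-s}+2e^{-7s}\le3e^{-s}. \tag{22}
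$$

It remains to pass from slices to $\Gamma_{r+1}(t)$. Given $(a,\pi_{r+1})$, the law of $Z''$ is $\mathbb P_a(dZ'')\,\mathbb P_a(\mathcal A)/\mathbb P_a(\mathcal A_j(\pi_{r+1}))$. Also, $\int\mathbb P_0(\mathcal A)\,\mathbb P_a(dZ'')=\mathbb P_a^t(\mathcal A_j(\pi_{r+1}))$. Therefore,

$$
\Pr\big(\mathcal A\text{ is not biased}\mid a,\pi_{r+1}\big)\le\frac{e^\lambda\,\mathbb P^t_a(\mathcal A_j(\pi_{r+1}))}{2\,\mathbb P_a(\mathcal A_j(\pi_{r+1}))}.
$$

If machine $j$ violates the inequality defining $\Gamma_{r+1}(t)$, the right-hand side is below $1/2$. The events $\Gamma_r(t-1)$ and $\Gamma_r(t)$ are determined by $(a,\pi_{r+1})$. By (22), the probability that both hold and machine $j$ violates its inequality is thus at most $6e^{-s}$. Summing over $j$ proves (21).

*Step 3: conclusion.* Apply (21) to all pairs with $0\le r\le T-2$ and $r+2\le t\le T$. Except with probability $6JT^2e^{-s}$, induction on $r$ shows that $\Gamma_r(t)$ holds whenever $t\ge r+1$. In particular, $\Gamma_{T-1}(T)$ holds.

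The unit vectors within distance $1/2$ of $x_T$ form a set that is determined by the transcript and has measure at most $e^{-N/8}\le e^{-10s}$. By (20), the probability in the lemma is at most

$$
J(T+1)e^{-s/6}+6JT^2e^{-s}+e^{-7s}\le10JT^2e^{-s/6}.\qquad∎
$$

### G. Proof of Corollary 1

In each case, we show that on $\mathcal G$ a solution determines a consistent vector, with $T=\Theta(\epsilon^{-2})$ and $NT=\Theta(d)$. The rest of the proof of Theorem 1 then applies unchanged.

We first prove (i). Take $Y$ from (6) with $K=1$, assume (7), and let $X=Y/2$ and $q^0=e_1$. For a unit vector $q$ with first entry $q_1$, we have $\|Y^Tq\|_1=|q_1|+O(\theta)$. Hence, the optimal value is at most one, and an $\epsilon$-solution has $|q_1|=1-O(\theta)$. After changing the signs of $q,q',p$ together, we may assume that $q_1>0$.

Write $p=(p_1,b)$, and write the chain part of $q$ as $\theta x/\sqrt T$. The gap condition for the anchor sample gives $p_1=1-O(\theta)$, so $q^TYp=1+O(\theta)$. The chain rows of the criticality condition then yield $\|x-Bb\|_{\rm b}=O(\theta)$. On each link, $(T/\theta^2)Y_c^Tq'$ is within $\ell_1$-distance $O(\theta)$ of $B_t^Tx-c_t$, and its gap with respect to $b_t$ is $O(T\epsilon^2/\theta^2)=O(\theta^2)$. Thus $x$ is consistent for small $\theta$.

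Next, we prove (ii). Let $u(x)=B^Tx-\mathbf c$ and

$$
\varphi_0(x)=\tfrac12\|x\|^2-\sum_i\sqrt{u_i(x)^2+(\tau/m)^2}.
$$

Then $\nabla\varphi_0(x)=x-Bb$, where $b$ has the entries $u_i/\sqrt{u_i^2+(\tau/m)^2}$. Each sample contributes at most $\tau/m$ to the gap in (5). Hence, $\|\nabla\varphi_0(x)\|\le\tau$ implies that $x$ is consistent.

By Lemma 2(i), $\|\nabla^2\varphi_0\|\le1+C_0/\tau$ and $\|Bb\|\le C_0\sqrt T$. The latter bound gives $\varphi_0(0)-\inf\varphi_0\le C_0^2T/2$. Let $C=\max\{1+C_0/\tau,\ C_0^2\}$, and take

$$
T=\lfloor\tau^2/(C\epsilon)^2\rfloor,\qquad s=\lfloor d/(1000T)\rfloor,\qquad\varphi(x)=\frac{\varphi_0(\sqrt Tx)}{CT},
$$

where $B$ is padded with zero rows to reach dimension $d$. This function has the required form and bounds. If $\|\nabla\varphi(x)\|\le\epsilon$, then the chain part of $\sqrt Tx$ is consistent. ∎
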